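# Direct Approximation Algorithms for Conditional Probability Assessments and Linear Inequalities, in Nearly Linear Time per Order of Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the consistency and inference problems for conditional probability assessments to a given tolerance, without linear programming, even when conditioning events may have probability zero. For assessments of total size $N$ on an explicitly listed finite space, a deterministic algorithm returns either bets that incur uniform loss or a positive probability measure that satisfies every assessment to within $\varepsilon$. It takes $O(N\varepsilon^{-2}D\log N)$ operations on numbers of $O(\log(N/\varepsilon))$ bits, also when the assessments arrive one at a time. Here $D$ counts the orders of magnitude spanned by the probabilities or stakes that an answer needs. It is at most $O(\ell\log(N/\varepsilon))$ for $\ell$ distinct conditioning events. Bisection gives inferences with the same kind of tolerance, and a row generation version needs a number of oracle calls that is independent of the size of the space.

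The main theorem concerns arbitrary linear inequalities in non-negative variables. Suppose there is a solution whose non-zero coordinates lie between $1/R$ and $R$. Then $O(N\varepsilon^{-2}\log(NR)\log N)$ operations suffice to find an exact solution of a system in which each coefficient is changed by a relative amount at most $\varepsilon$, and to maintain one while constraints are added or tightened. In this sense, the nearly linear running times known for packing and covering programs extend to every pattern of signs.

*Key words:* avoiding uniform loss; backward error; conditional probability; linear inequalities; natural extension; probabilistic logic; row generation

## 1 Introduction

### 1.1 The two problems, with a tolerance

Suppose that lower probabilities $\underline P(A_i|B_i)=c_i$ $(i=1,\dots,k)$ are assessed on a finite space $\Omega$. Upper and precise assessments can be put in this form by taking complements. Two problems go back to Boole [5].

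*The consistency problem:* can the assessments be held together?

*The inference problem:* what do they imply about another conditional probability?

Walley, Pelessoni and Vicig [23] solve both problems directly, in terms of the bets that the assessments support. Their simplest algorithms lower each $c_i$ by a small amount $\varepsilon$ and solve one linear program. This copes with conditioning events of probability zero. It leaves three practical questions. How much computation does a given tolerance require? What arithmetic precision is enough? And, as they ask in their conclusions, what can be done when $\Omega$ is too large to list?

Our starting point is that their perturbation is a *relative* one. The error allowed in an assessment is proportional to the probability of its conditioning event, however small that may be. We show that such a tolerance makes linear programming unnecessary. An opponent with logarithmic utility simply bets against any assessment that is currently violated. Each bet raises his expected utility, and every model of the assessments limits how rich he can become.

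Let $N=|\Omega|+\sum_i|B_i|$. Let $\ell$ be the smaller of $|\Omega|$ and the number of distinct conditioning events. We prove the following.

(a) Consistency can be checked to tolerance $\varepsilon$ in $O(N\varepsilon^{-2}D\log N)$ operations on numbers of $O(\log(N/\varepsilon))$ bits. Either answer comes with a certificate that is exactly valid despite rounding. The *depth* $D\ge\log N$, defined in subsection 3.1, measures on a logarithmic scale the range of probabilities or stakes needed in a certificate. It is always $O(\ell\log(N/\varepsilon))$ (Theorem 2).

(b) The same total cost covers a check after every new assessment, with $D$ the largest depth encountered.

(c) For consistent assessments, $O(\log(2/\varepsilon))$ such checks give a lower bound for the natural extension. It is at most $\varepsilon$ below the bound obtained from the linear program of [23] with perturbation $\varepsilon$ (Theorem 4).

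(d) If $\Omega$ is available only through an approximate row generator, consistency can be checked to tolerance $\varepsilon$ with $O(k\ell\varepsilon^{-2}\log(2k/\varepsilon))$ calls and $O(k)$ further operations per call (Theorem 3).

For fixed $\varepsilon$, the time in (a) is nearly linear when $D$ is polylogarithmic, and nearly quadratic at worst.

### 1.2 A numerical example

**Example 1** *Let $\Omega=\{\omega_0,\dots,\omega_m\}$ and $B_t=\{\omega_{t-1},\omega_t\}$, and assess $P(\omega_t|B_t)=1/3$ for $t=1,\dots,m$. The measure $P(\omega_t)\propto2^{-t}$ satisfies these assessments. Every positive measure that satisfies them to within $1/15$ has $P(\omega_m)\le(2/3)^m$. So exponentially small probabilities can be forced by coarse assessments.*

*Now add $\underline P(\omega_m|B_m)=2/3$. The assessments become grossly inconsistent. Yet the same measure satisfies all the constraints $P(A_i\cap B_i)\ge c_iP(B_i)$ with absolute error at most $2^{-m}$. Small absolute errors in these constraints therefore say little about consistency.*

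### 1.3 A more general version of the problems

The main theorem makes no reference to probability. For a real matrix $M$, write $|M|$ for the matrix of absolute values. We seek $x\ge0$, with large support, such that
$$Mx\ge-\eta|M|x. \tag{1}$$
This holds exactly when $x$ solves a system obtained from $Mx\ge0$ by changing each coefficient by a relative amount at most $\eta$. It is the componentwise backward error of Oettli and Prager [19].

Theorem 1 solves (1) in time nearly proportional to the number of non-zero coefficients, multiplied by $\eta^{-2}$ and by the logarithm of the range of an exact solution. No assumption is made about the signs of the coefficients.

### 1.4 Previous work on the problems

Linear programming was applied to Boole's problem by Hailperin [13]. Zero probabilities are usually handled by a sequence of linear programs [10,23]. Cozman [11] uses pivoting instead, and Nakharutai, Troffaes and Caiado [18] improve linear programming methods for the unconditional problem. When events are given by logical formulae the consistency problem is NP-complete [4], and column generation is a standard tool [14].

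General linear programming algorithms depend only logarithmically on the accuracy. They run in nearly linear time on tall dense matrices [6], but no such bound is known to us for general sparse matrices. Multiplicative weights methods [2,20] are cheap, but their general bounds are polynomial in the reciprocal of the absolute error, relative to the width of the constraints. In Example 1 this is exponential in $m$.

For packing and covering programs the dependence on width can be removed, as shown by Luby and Nisan [17]. Nearly linear algorithms are given in [1,16], and by Young [24] for mixed packing and covering and for facility location. Bhattacharya, Kiss and Saranurak [3] maintain packing or covering programs under updates that all tighten or all relax the constraints, and mixed programs under relaxing updates. A conditional assessment has coefficients of both signs in one row, so it falls outside the packing and covering framework. We know of no earlier bound like that of Theorem 1 for arbitrary sign patterns.

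Several of our ingredients are known. Logarithmic wealth is Kelly's criterion [15]. Additive changes to the reciprocals $1/x_j$ are the row-action steps for Burg's entropy [8]. Discarding a variable once it is shown to be small is a feature of rescaling algorithms [9,12]. Delayed updates are used in [16,24], and work is charged to degrees in value iteration for energy games [7]. What we add is an argument that logarithmic wealth, weighted by degrees, pays for all the updates when the tolerance is relative, together with a deterministic implementation in low precision.

### 1.5 Outline of the paper

Section 2 treats general linear inequalities and proves the main theorem. Section 3 applies it to the consistency problem and gives the row generation algorithm. Section 4 treats inference, and Section 5 lists the remaining questions.

### 1.6 Notation

Events are identified with their indicator functions, and all conditioning events are non-empty. As in [23], $G_i=B_i(A_i-c_i)$, where $0\le c_i\le1$. We write $z\succ0$ when $z\ge0$ and $z\ne0$. The *spread* of such a vector is
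$$\operatorname{spr}(z)=\frac{\sum_jz_j}{\min\{z_j:z_j>0\}}.$$
The tolerances $\varepsilon$ and $\eta$ lie in $(0,1]$, and $\log$ is to base 2.

An *operation* is an arithmetic operation, comparison or memory access on a bounded number of machine words. Real numbers are stored in floating point, and each input number is assumed to fit in a word. In Sections 3 and 4 we take $c_i$ and $\varepsilon$ to be binary fractions of $O(\log(N/\varepsilon))$ bits. Rounding the $c_i$ down to this precision adds only a small fraction to the tolerance.

## 2 Linear inequalities with a relative tolerance

Call $x\ge0$ an *$\eta$-solution* for $M$ if it satisfies (1). Call $z\succ0$ an *exact solution* if $Mz\ge0$. The zero vector is always an $\eta$-solution, so the task is to keep the support large.

### 2.1 A simple betting algorithm

Regard the $n$ columns of $M$ as outcomes and its rows as gambles. The number $y_j$ below is the opponent's wealth in outcome $j$, and $x_j$ is his marginal utility. Fix $U\ge2$.

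**Algorithm 1**

(a) Set $y_j=1$ for all $j$, and declare every variable *live*.

(b) Set $x_j=1/y_j$ for live $j$, and $x_j=0$ otherwise. If $x$ is an $\eta$-solution, stop. Otherwise take a row $a$ with $a\cdot x<-\eta|a|\cdot x$, and a stake $t$ with $\eta/4\le t\,|a|\cdot x\le\eta/2$.

(c) For each live $j$, replace $y_j$ by $y_j-ta_j$, rounded down by a factor no smaller than $\exp(-\eta^2/(16n))$. If now $y_j>U$, *retire* $j$ permanently. Return to (b).

**Lemma 1** *Step (c) is executed at most $16n\eta^{-2}\ln(2U)$ times. If $\operatorname{spr}(z)\le U$ and $a\cdot z\ge0$ for every row $a$ that is used, then no variable in the support of $z$ is retired.*

**PROOF.** Put $\sigma=t|a|\cdot x$. Before rounding, $y_j$ is multiplied by $1+u_j$, where $u_j=-ta_jx_j$. We have $\sum|u_j|=\sigma\le1/2$ and $\sum u_j>\eta\sigma$. So the $y_j$ stay positive, and
$$\sum_j\ln(1+u_j)\ge\sum_j(u_j-u_j^2)\ge\eta\sigma-\sigma^2\ge\eta^2/8 .$$
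After rounding, $\sum_j\ln y_j$ has increased by at least $\eta^2/16$. It starts at zero, and no $y_j$ ever exceeds $2U$. This proves the first claim.

While the support of $z$ is live, $z\cdot y$ cannot increase. Hence $z_jy_j\le\sum_hz_h\le Uz_j$ for $j$ in that support, and $j$ is not retired. $\diamondsuit$

### 2.2 An algorithm with nearly linear running time

Algorithm 1 is too slow for a large explicit matrix. A bet changes a whole row of variables, and each of these affects a whole column of constraints. We shall weight each variable by the length of its column and postpone small changes.

We also allow the matrix to change. It starts with $n$ columns and no rows. An *update* appends a non-zero row or replaces one coefficient by a smaller number. An *entry* is a non-zero coefficient of an appended row, or a replacement value. In this section $N\ge2$ is $n$ plus the total number of entries supplied. A fixed matrix is the case of a single batch of updates.

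**Theorem 1** *Let $0<\eta\le1$ and $U\ge2$. There is a deterministic algorithm which, after each batch of updates, holds an $\eta$-solution $x$ for the current matrix. The support of $x$ contains the support of every exact solution of spread at most $U$. The total number of operations is*
$$O\big(N\eta^{-2}\log(NU)\log N\big).$$
*Apart from the requirement that the inputs fit in a word, words of $O(\log(N\eta^{-1}\log U))$ bits suffice.*

Fix a power of two $\theta$ with $\eta/6400<\theta\le\eta/3200$. Each row $i$ has a cumulative *stake* $s_i$, initially zero. A retired variable has $x_j=0$, and its entries are ignored. A live variable has a *capacity* $d_j$, a *base* $b_j$, a recorded *balance* $y_j$ and a published weight $x_j$. Its life is divided into *periods*, during which $d_j$ and $b_j$ are constant. We use the following terms.

- The *quantum* of a non-zero coefficient $M_{ij}$ is the integer power of two $q_{ij}$ satisfying
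$$\frac{\theta b_j}{2d_j}<|M_{ij}|q_{ij}\le\frac{\theta b_j}{d_j}. \tag{2}$$
- To *publish* $j$ is to choose $x_j>0$ with $|d_j/x_j-y_j|\le\theta b_j$.
- The *closing value* $b_j^*$ is any floating-point number in $[y_j-3\theta b_j,\ y_j-2\theta b_j]$.
- To *open a period with base $b$* is to retire $j$ if $b>2U$. Otherwise it is to set $b_j=y_j=b$, recompute the quanta of column $j$, and publish $j$.

We keep a list of *flagged* rows, such that
$$(Mx)_i<-\eta(|M|x)_i\ \Longrightarrow\ i\text{ is flagged}\ \Longrightarrow\ (Mx)_i<-\tfrac\eta2(|M|x)_i. \tag{3}$$
The gap between the two conditions leaves room for rounding. A flagged row always contains a live variable with a non-zero coefficient.

**Algorithm 2**

(a) For each $j$, set $d_j=1$ and open a period with base 1.

(b) Carry out the next batch of updates. Whenever the number of entries ever supplied to a live column $j$ is about to exceed $d_j$, double $d_j$ and then open a period with base $\max\{b_j^*,1/d_j\}$. Give each new non-zero entry its quantum.

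(c) If no row is flagged, $x$ is ready; return to (b) when more updates arrive. Otherwise take a flagged row $i$. Raise $s_i$ to the next larger multiple of the smallest quantum in that row. List the live $j$ in the row for which the new $s_i$ is a multiple of $q_{ij}$.

(d) For each listed $j$ perform a *tick*: subtract $M_{ij}q_{ij}$ from $y_j$, with rounding error at most $\theta^2b_j/d_j$. If this is tick number $d_j/(4\theta)$ of the current period, call the period *complete* and open a new one with base $b_j^*$. Otherwise, if the tick number is a multiple of $d_j$, publish $j$. When all the listed variables have been treated, return to (c).

For the analysis, imagine that $s_i$ rises continuously in step (c). Fix a period of variable $j$. For each non-zero entry $e$ of column $j$ that has been in force during the period, let $M_e$ be its value and $q_e$ its quantum. Let $\Delta_e$ be the increase in the stake of its row, within this period, while $e$ was in force. Define the *exact balance*
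$$Y_j=b_j-\sum_eM_e\Delta_e .$$
The algorithm never computes this number.

**Lemma 2** *Throughout a period,*
$$\tfrac12b_j\le Y_j\le\tfrac32b_j,\qquad(1-10\theta)Y_j\le b_j^*\le Y_j. \tag{4}$$
*Whenever a stake is rising,*
$$|d_j/Y_j-x_j|\le10\theta x_j,\qquad x_j\ge d_j/(2b_j). \tag{5}$$
*At the end of a complete period,*
$$\sum_e|M_e|\Delta_e\ge b_j/10. \tag{6}$$

**PROOF.** Drop the subscript $j$. Let $t_e$ count the ticks caused by $e$ in the period. Since all quanta are powers of two, step (c) never jumps over a multiple of $q_e$. Thus $e$ causes one tick for each multiple that the stake reaches, and
$$|\Delta_e-t_eq_e|\le q_e .$$
There are at most $d$ entries and at most $d/(4\theta)$ ticks. By (2),
$$\sum_e|M_e|q_e\le\theta b,\qquad\sum_e|M_e|q_et_e\le b/4 .$$
Hence $|Y-b|\le b/4+\theta b\le b/2$. The accumulated rounding error is at most $\theta b/4$, so $|Y-y|\le2\theta b$. It follows that $Y-5\theta b\le b^*\le Y$, which gives (4).

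Between two publications $y$ changes by at most $(\theta+\theta^2)b\le2\theta b$. Therefore $|d/x-Y|\le5\theta b\le10\theta Y$. Multiplying by $x/Y$ gives the first part of (5). The second follows from $d/x\le3b/2+5\theta b\le2b$.

In a complete period, the lower bound in (2) gives $\sum_e|M_e|q_et_e\ge b/8$. So $\sum_e|M_e|\Delta_e\ge b/8-\theta b\ge b/10$. $\diamondsuit$

**Lemma 3** *If $z$ is an exact solution for the current matrix and $\operatorname{spr}(z)\le U$, then no variable in its support has been retired.*

**PROOF.** Let $T_j$ start at 2 and decrease by $M_{ij}\Delta$ whenever $s_i$ rises by $\Delta$, using the value of $M_{ij}$ at that time. Updates only tighten the system, so $z$ satisfies every earlier version of every row. Consequently $z\cdot T\le2\sum_hz_h$ at all times up to the present.

While $j$ is live, $Y_j$ changes with the stakes exactly as $T_j$ does. It starts at 1. By (4), opening a period can increase it only when the capacity doubles, and then by at most $1/d_j$. These increases total less than $\frac12+\frac14+\cdots=1$. Thus $Y_j\le T_j$, and every proposed base is also at most $T_j$.

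Suppose that $j$ is the first variable in the support of $z$ to be retired, with proposed base $b>2U$. The other variables $h$ in the support have $T_h\ge Y_h>0$. So
$$z_jb\le z\cdot T\le2\sum_hz_h\le2Uz_j,$$
a contradiction. $\diamondsuit$

The next lemma is the central step. Every bet gains a fixed fraction of its volume, and by (6) every complete period accounts for a volume proportional to its capacity.

**Lemma 4** *The total number of ticks is $O(N\eta^{-2}\log(NU))$.*

**PROOF.** Put
$$\Psi=\sum_{j\text{ live}}d_j\ln(3U/Y_j).$$
A live variable has $b_j\le2U$, so every term is non-negative by (4). Fix any moment of the run. Let $W$ be the sum of the capacities of all periods completed by then. We account for each way in which $\Psi$ changes.

(i) *Initialization and doubling.* Just after either event $Y_j\ge1/d_j$ and $d_j\le2N$. The new term is therefore at most $d_j\ln(6NU)$. The successive capacities of a column with $p$ entries sum to at most $4\max\{1,p\}$. So these events add at most $4N\ln(6NU)$ in all.

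(ii) *Retirement.* This removes a non-negative term.

(iii) *Completion of a period.* By (4), this adds at most $-d_j\ln(1-10\theta)\le20\theta d_j$. The total is at most $20\theta W$.

(iv) *Raising a stake.* By (5) and (3),
$$\frac{d\Psi}{ds_i}=\sum_{j\text{ live}}M_{ij}\frac{d_j}{Y_j}\le(Mx)_i+10\theta(|M|x)_i\le-\frac\eta4\sum_j|M_{ij}|x_j .$$
Integrate the last sum over all steps, and group the terms by variable and by period. All terms are non-negative. By (5) and (6), a complete period contributes at least $(d_j/2b_j)(b_j/10)=d_j/20$. So the bets lower $\Psi$ by at least $\eta W/80$.

Since $\Psi\ge0$ and $20\theta\le\eta/160$, we obtain
$$W\le640N\eta^{-1}\ln(6NU). \tag{7}$$
Each variable has at most one incomplete period for each of its capacities, so the capacities of the incomplete periods sum to at most $4N$. The number of ticks is therefore at most $(W+4N)/(4\theta)$. $\diamondsuit$

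**PROOF OF THEOREM 1.** Each raising of a stake causes at least one tick. By Lemma 4, the algorithm therefore finishes each batch. At that point $x$ is an $\eta$-solution by (3), and Lemma 3 gives the claim about supports. It remains to show that each tick and each entry costs $O(\log N)$ operations on average.

*Stakes.* Store $s_i$ exactly, as a stack of the positions of its non-zero binary digits, with the lowest on top. To reach the next multiple of $2^p$, first pop all positions below $p$. Then, while the top position equals $p$, pop it and increase $p$ by one. Finally push $p$. There is one push per step, so the average cost is constant. The new stake is a multiple of $q_{ij}$ exactly when $q_{ij}\le2^p$, for the final value of $p$.

*Quanta.* Keep the live non-zero entries of each row in a balanced search tree, ordered by quantum. The list in step (c) then costs $O(\log N)$ per tick.

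*Flags.* For each row, keep the numbers $|M_{ij}|x_j$ at the leaves of two balanced trees, one for each sign of $M_{ij}$. Each internal node holds the rounded sum of its children, recomputed when they change. Only non-negative numbers are added, so with $w$ significant bits both totals have relative error $O(2^{-w}\log N)$. Unless both totals are zero, we can thus compute $(Mx)_i/(|M|x)_i$ to within $\eta/8$. Flag the row when the computed ratio is below $-3\eta/4$. This ensures (3).

Publishing, opening a period and retiring each cost $O(d_j\log N)$. They occur once in $d_j$ ticks, at initialization, or when the capacity doubles. This gives the stated number of operations.

*Precision.* All the rounding requirements are met with $O(\log(N/\eta))$ significant bits. By (4), a base changes by a factor between $1/4$ and $2$ when a period is completed. After initialization or doubling it lies between $1/(2N)$ and $3U$. By (7), the exponents of bases, balances and weights are therefore $O(N\eta^{-1}\log(NU))$ in absolute value. Up to an additive term of this size, the exponents of quanta and the digit positions of stakes are bounded by the input exponents. All of them fit in a bounded number of words. $\diamondsuit$

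### 2.3 Inhomogeneous systems

**Corollary 1** *Consider a system $Fx\ge f$, $x\ge0$, where $N$ counts its variables and its non-zero data, and let $R\ge1$. In $O(N\eta^{-2}\log(NR)\log N)$ operations one can either find $x\ge0$ with*
$$Fx\ge f-\eta\,(|F|x+|f|),$$
*or establish that the system has no solution whose non-zero coordinates all lie in $[1/R,R]$. The same total bound holds for maintaining such an answer while rows are added, coefficients of $F$ are decreased or coordinates of $f$ are increased, if $N$ counts all the data supplied.*

**PROOF.** Apply Theorem 1 to $M=[F,\,-f]$ with $U=(nR+1)R$, where $n$ is the number of variables. Appending a coordinate 1 to a solution in the stated range gives an exact solution for $M$ of spread at most $U$. So if the last variable is retired, there is no solution in that range. Otherwise divide the other variables by it. In the dynamic case this division is made only when a coordinate is requested. $\diamondsuit$

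**Example 2** *Consider a mixed packing and covering system $Qx\le\mathbf1$, $Cx\ge\mathbf1$, $x\ge0$, whose non-zero coefficients lie in $[1/L,L]$. Given a solution, truncate its coordinates at $L$ and add $\eta/(nL)$ to each. The result satisfies $Qx\le(1+\eta)\mathbf1$ and $Cx\ge\mathbf1$, and it lies in the range of Corollary 1 with $R=2nL/\eta$.*

*For $\eta\le1/2$, we can therefore maintain a solution up to factors $1\pm O(\eta)$, or report infeasibility, under tightening updates. The total cost is $O(N\eta^{-2}\log(NL/\eta)\log N)$. This matches the static bound of [24] up to logarithmic factors, and complements the result of [3] for relaxing updates.*

## 3 The consistency problem

### 3.1 Witnesses and their depth

From now on $N$ and $\ell$ are as in subsection 1.1. Following [22,23], the assessments *incur uniform loss* if there are $\lambda\succ0$ and $\alpha>0$ with
$$\sum_{i=1}^k\lambda_i(G_i+\alpha B_i)\le0. \tag{8}$$
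Otherwise they *avoid uniform loss* (AUL).

An *$\varepsilon$-model* is a probability measure $P$ with $P(B_i)>0$ and $P(A_i|B_i)\ge c_i-\varepsilon$ for all $i$. Taking expectations shows that, if there is an $\varepsilon$-model, the reduced assessments $c_i-\varepsilon$ AUL.

Define two matrices by
$$M_{i\omega}=(G_i+\tfrac34\varepsilon B_i)(\omega),\qquad M'_{\omega i}=-(G_i+\tfrac14\varepsilon B_i)(\omega).$$
Zero rows are omitted. A *witness* is either a strictly positive exact solution for $M$, or an exact solution for $M'$. The first kind is an unnormalized $\frac34\varepsilon$-model. The second is a system of stakes satisfying (8) with $\alpha=\varepsilon/4$. The *depth* is
$$D=\log\max\big\{N,\ \inf\{\operatorname{spr}(z):z\text{ is a witness}\}\big\}.$$

To bound $D$, we show that large gaps between orders of magnitude can be shortened.

**Lemma 5** *Let $F$ be a real matrix with $n$ columns, and $K$ a zero-one matrix with $|F|\le2K$. Suppose that $z\succ0$, that $Fz\ge0$, and that the row maxima $\max_jK_{ij}z_j$ take at most $\ell$ positive values. For $0<\gamma\le1$ there is $z'\succ0$, with the same support as $z$, such that*
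$$(F+\gamma K)z'\ge0,\qquad\operatorname{spr}(z')\le n(2n/\gamma)^\ell .$$

**PROOF.** Put $R=2n/\gamma$. Let $J$ be the union of the intervals $[\ln v-\ln R,\ \ln v]$ over the positive row maxima $v$. For $u>0$, let $-\ln\varphi(u)$ be the length of $J\cap[\ln u,\infty)$, and put $\varphi(0)=0$. Then $\varphi$ is non-decreasing, and its positive values lie in $[R^{-\ell},1]$. So $z_j'=\varphi(z_j)$ has the required support and spread.

A row with maximum zero gives a trivial inequality. Consider a row $i$ with maximum $v>0$, and put $\rho=\varphi(v)/v$. If $v/R\le z_j\le v$, then $z_j'=\rho z_j$. If $z_j<v/R$, then both $z'_j$ and $\rho z_j$ lie in $[0,\varphi(v)/R]$. These cases cover every $j$ with $K_{ij}=1$. Hence
$$(Fz')_i\ge\rho(Fz)_i-2n\varphi(v)/R\ge-\gamma\varphi(v)\ge-\gamma(Kz')_i.\qquad\diamondsuit$$

**Lemma 6**

*(a) A witness always exists, and $D=O(\ell\log(N/\varepsilon))$.*

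*(b) Suppose there are probability measures $P_1,\dots,P_r$ with the following property. For each $i$ some $P_s(B_i)$ is positive, and the first such measure has $P_s(B_i)\ge\delta>0$ and $P_s(A_i|B_i)\ge c_i$. Then $D=O\big(\log N+r\log(2/(\varepsilon\delta))\big)$.*

**PROOF.** (a) Put $H_{i\omega}=(G_i+\frac12\varepsilon B_i)(\omega)$ and $K_{i\omega}=B_i(\omega)$. By Ville's form of the Farkas lemma (see [21]), either $Hz$ is strictly positive for some $z\ge0$, or $H^T\lambda\le0$ for some $\lambda\succ0$.

In the first case we may perturb $z$ to be strictly positive. The maximum of $z$ on $B_i$ depends only on $B_i$ and is one of the $|\Omega|$ coordinates of $z$, so it takes at most $\ell$ values. Apply Lemma 5 to $H$ and $K$.

In the second case there are $|\Omega|$ row maxima $\max_iB_i(\omega)\lambda_i$. Each positive one is the largest stake attached to some conditioning event, so again there are at most $\ell$ values. Apply Lemma 5 to $-H^T$ and $K^T$.

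With $\gamma=\varepsilon/4$, either case gives a witness of spread at most $N(8N/\varepsilon)^\ell$.

(b) Let $P_{r+1}$ be uniform, $\tau=\varepsilon\delta/8$, and $z=\sum_{s=1}^{r+1}\tau^{s-1}P_s$. If $s$ is the first index with $P_s(B_i)>0$, then $(Mz)_i\ge\tau^{s-1}(\frac34\varepsilon\delta-2\tau)\ge0$. Also $z$ is strictly positive, with spread at most $2|\Omega|\tau^{-r}$. $\diamondsuit$

The measures in (b) describe the zero layers of [10]. So the depth is at most linear in the number of layers, and logarithmic in the probabilities within a layer. The consistent assessments in Example 1 show that $D$ can be of order $\ell$.

### 3.2 An algorithm for checking consistency

The assessments may be given all at once or in batches. In the second case, $N$ is a known bound for their final size, and $D$ is the largest depth after any batch. Neither $D$ nor $\ell$ needs to be known.

**Algorithm 3**

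(a) Set $\eta=\varepsilon/16$, and let $U$ be the power of two in $[N,2N)$.

(b) Give Algorithm 2 the rows of $M$ that it has not yet received. If its vector $x$ is strictly positive, report the measure proportional to $x$, and repeat (b) when the next batch arrives.

(c) Otherwise run a fresh copy of Algorithm 2 on $M'$. If it returns a non-zero vector $\lambda$, report these stakes and stop.

(d) Otherwise replace $U$ by $U^2$, restart the copy used in (b), and return to (b).

The measure in (b) is held as the array $x$. It is not written out anew after each batch.

**Theorem 2** *After each batch, Algorithm 3 either holds a strictly positive $\varepsilon$-model or stops with stakes $\lambda\succ0$ satisfying (8) for $\alpha=\varepsilon/8$. In total it uses*
$$O(N\varepsilon^{-2}D\log N)$$
*operations on words of $O(\log(N/\varepsilon))$ bits. This is always $O(N\ell\varepsilon^{-2}\log(N/\varepsilon)\log N)$.*

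**PROOF.** The absolute values of $M_{i\omega}$ and $M'_{\omega i}$ are at most $2B_i(\omega)$. So an $\eta$-solution for $M$ satisfies $\sum_\omega x_\omega(G_i+\frac78\varepsilon B_i)(\omega)\ge0$ for every $i$. Likewise an $\eta$-solution for $M'$ satisfies $\sum_i\lambda_i(G_i+\frac18\varepsilon B_i)\le0$. Both kinds of answer are therefore valid.

By Theorem 1, step (d) is reached only when the current assessments have no witness of spread at most $U$. Hence $\log U\le2D$ throughout. The total work for one value of $U$ is $O(N\varepsilon^{-2}\log U\log N)$, and successive values of $\log U$ double. This gives the first bound. Lemma 6(a) gives the second bound and the word length. $\diamondsuit$

In particular, assessments that AUL always receive a model. Assessments that still incur uniform loss after being reduced by $\varepsilon$ always receive stakes. Only between these two cases can either answer occur.

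### 3.3 Locating and measuring an inconsistency

If we restrict attention to stakes of limited spread, the number of zero layers has no effect on the running time.

**Corollary 2** *Given $U\ge2$, one can find in $O(N\varepsilon^{-2}\log(NU)\log N)$ operations a vector $\lambda\ge0$ satisfying inequality (8) with $\alpha=\varepsilon/8$. Its support contains that of every $\lambda^*\succ0$ of spread at most $U$ which satisfies (8) with $\alpha=\varepsilon/4$.*

**PROOF.** Apply Theorem 1 to $M'$, with $\eta=\varepsilon/16$. $\diamondsuit$

In [23], the smallest common reduction that restores consistency is expressed as a nonlinear program. Let $t^*$ be the infimum of those $t\in[0,1]$ for which the assessments $\max\{c_i-t,0\}$ AUL. Run Algorithm 3 on these assessments with tolerance $\varepsilon/2$. Stakes show that $t^*\ge t$, and a model shows that $t^*\le t+\varepsilon/2$. Bisection therefore determines $t^*$ to within $\varepsilon$ in $O(\log(2/\varepsilon))$ runs.

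### 3.4 Row generation

Suppose now that $\Omega$ is finite but is not listed. Write $S(\lambda)=\bigcup\{B_i:\lambda_i>0\}$. An *approximate row generator* receives $\lambda\succ0$ and does one of two things:

(i) it returns an outcome $\omega$, described by the values $B_i(\omega)$ and $G_i(\omega)$, with $\sum_i\lambda_i(G_i+\frac14\varepsilon B_i)(\omega)>0$;

(ii) it reports, correctly, that $\sum_i\lambda_iG_i<0$ throughout $S(\lambda)$.

At least one answer is always available, and the generator may choose when both are. It need not find a best outcome. Since $\Omega$ is finite, answer (ii) establishes (8) for some $\alpha>0$.

**Theorem 3** *Let $\ell$ be any known upper bound for the quantity defined in subsection 1.1, for instance $k$. With $O(k\ell\varepsilon^{-2}\log(2k/\varepsilon))$ calls to an approximate row generator, and $O(k)$ operations per call, one can find either stakes that incur uniform loss or a set of generated outcomes that carries an $\varepsilon$-model.*

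**PROOF.** Run Algorithm 1 with $k$ variables, $\eta=\varepsilon/8$ and $U=k(4k/\varepsilon)^\ell$, rounded up to a power of two. Use the rows
$$a_i(\omega)=-(G_i+\tfrac12\varepsilon B_i)(\omega).$$
Pass each non-zero vector $x$ to the generator as $\lambda$. If the answer is (ii), stop. If it is an outcome $\omega$, then
$$a(\omega)\cdot\lambda<-\tfrac14\varepsilon\sum_i\lambda_iB_i(\omega)\le-\eta\,|a(\omega)|\cdot\lambda,$$
so this row can be used in step (b). Lemma 1 bounds the number of calls.

If answer (ii) never occurs, all the variables are eventually retired. Let $\Omega'$ be the set of generated outcomes. Suppose that $\sum_i\lambda_i(G_i+\varepsilon B_i)\le0$ on $\Omega'$ for some $\lambda\succ0$. Lemma 5, with $\gamma=\varepsilon/2$, gives $z\succ0$ of spread at most $U$ with $a(\omega)\cdot z\ge0$ on $\Omega'$. This contradicts Lemma 1.

By Ville's alternative, some probability measure on $\Omega'$ gives every $G_i+\varepsilon B_i$ a positive expectation. It is an $\varepsilon$-model. $\diamondsuit$

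The ellipsoid method also gives a polynomial number of calls to a separation oracle [21]. Theorem 3 needs no matrix computations and keeps only $k$ floating-point balances between calls. The NP-hardness of the general problem remains in the generator.

## 4 The inference problem

Assume that the assessments AUL. For $\alpha>0$, let $\mu^*(\alpha)$ be the supremum of those $\mu$ for which some $\lambda\ge0$ satisfies
$$B(A-\mu)\ge\sum_i\lambda_i(G_i+\alpha B_i). \tag{9}$$
The *natural extension* is $\underline E(A|B)=\sup_{\alpha>0}\mu^*(\alpha)=\lim_{\alpha\downarrow0}\mu^*(\alpha)$. Algorithm 3 of [23] returns $\mu^*(\varepsilon)$.

To *test* a number $m\in[0,1]$, add the assessment $\underline P(A^c|B)=1-m$ and run our Algorithm 3 with tolerance $\varepsilon/2$.

**Algorithm 4**

(a) Set $u=0$ and $v=1$, and test $v$.

(b) If $v-u\le\varepsilon/2$, return $u$.

(c) Test $m=(u+v)/2$. If stakes are returned, set $u=m$. If a model is returned, set $v=m$. Return to (b).

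**Theorem 4** *If the assessments AUL, Algorithm 4 returns a number $u$ with*
$$\mu^*(\varepsilon)-\varepsilon\le u\le\underline E(A|B).$$
*It makes $O(\log(2/\varepsilon))$ tests. Each costs $O(N\varepsilon^{-2}D\log N)$ operations, where $D=O(\ell\log(N/\varepsilon))$ is the depth of the assessments being tested.*

**PROOF.** The added assessment has gamble $B(m-A)$. If the test returns stakes, then with $\alpha=\varepsilon/16$,
$$\lambda_0B(m-A+\alpha)+\sum_{i=1}^k\lambda_i(G_i+\alpha B_i)\le0 .$$
AUL forces $\lambda_0>0$. Dividing by $\lambda_0$ gives (9) with $\mu=m+\alpha$, so $m\le\underline E(A|B)$. Since also $0\le\underline E(A|B)$, the upper bound holds throughout.

For $m=1$, the first term above is non-negative everywhere and positive on $B$. The original assessments would then incur uniform loss. So the test in (a) returns a model, and from then on a model is always available for the current $v$.

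At the end, this model $P$ gives each $G_i+\varepsilon B_i$ a non-negative expectation. It also has $P(B)>0$ and $P(A|B)\le v+\varepsilon/2\le u+\varepsilon$. Taking expectations in (9), with $\alpha=\varepsilon$, gives $\mu^*(\varepsilon)\le P(A|B)$. This proves the lower bound.

The added assessment at most doubles $N$ and increases $\ell$ by at most one. The cost follows from Theorem 2. $\diamondsuit$

The same argument applies when the tests use Theorem 3, given a row generator for the enlarged set of assessments.

The output converges to $\underline E(A|B)$ as $\varepsilon\to0$. We do not claim that it lies within $\varepsilon$ of $\underline E(A|B)$. As the examples in [23] show, the natural extension itself can change sharply under a small reduction of the assessments.

## 5 Conclusions

With a relative tolerance, linear inequalities in non-negative variables can be solved at a nearly linear cost for each order of magnitude in a solution. For conditional probability assessments, this gives direct approximation algorithms that handle zero probabilities in low precision, with no linear program. We mention one extension and three questions.

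(a) **From probabilities to previsions.** The proofs for consistency use only $|G_i|\le B_i$. All the results therefore hold when the events $A_i$ and $A$ are replaced by random variables with values in $[0,1]$.

(b) **The depth.** Example 1 shows that an answer may need many orders of magnitude. It does not show that every variable must pay for all of them. We do not know whether the factor $D$ can be made polylogarithmic in every case.

(c) **The tolerance.** Our bounds are quadratic in $1/\varepsilon$, the constants have not been optimized, and we report no experiments. Linear programming remains preferable for very small tolerances. Can the dependence be reduced to $1/\varepsilon$, as it can for packing and covering [1]?

(d) **Parallel computation.** Algorithm 2 is sequential. We do not know whether (1) can be solved in a number of parallel rounds that is polynomial in $\log(NU)$ and $1/\eta$.
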